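\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{\bf Sharp Limits of the Reversed Penalty under Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many observations can be saved by the reversed penalty of Yang and Yang (2019), which rewards the inner product with an initial estimate. We consider $p$ independent Gaussian predictors, each of which may be repeated to form a group of bounded size. There are $q$ nonzero effects of order one, with $q\to\infty$, $q=o(p)$ and noise variance $o(q)$, so that the Lasso needs about $2q\log(p/q)$ observations. The estimator may be refitted any fixed number of times, with data-dependent tuning parameters that satisfy bounded-ratio conditions. When the relevant groups have equal sizes, and in particular when nothing is repeated, we find the sharp sample size for every limiting distribution of the effects. The saving over the Lasso is at most the factor $1+\pi^2/4\approx3.47$, and this constant is best possible. In the parameter range originally proposed there is no saving. Groups of unequal sizes lift the ceiling: with $J$ different sizes, the largest saving is $(1+o(1))J$ as $J\to\infty$. The savings are attained by tuning that depends on the distribution of the effects.
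\end{abstract}

\section{Introduction}
A basic question about a sparse regression method is how many observations it needs. We study this question in the linear model
\[y=X\beta+\epsilon,\]
where $X=(X_1,\dots,X_p)$ is an $n\times p$ matrix, $\epsilon\sim N(0,\sigma^2I)$, and the support $S$ of $\beta$ has $q$ elements. For the Lasso \citep{tib} with independent Gaussian predictors, the answer is known with its constant. Recovery by $l_1$ minimization begins at $n\approx2q\log(p/q)$ \citep{dt}, and sign consistency begins at $n\approx2q\log(p-q)$ \citep{wain}. The cause is the shrinkage bias, which stays in the residual and acts as additional noise.

To remove this bias, \citet{yy} combined the Elastic Net \citep{zh} with an idea of \citet{liu}. Their Smooth Adjustment for Correlated Effects (SACE) minimizes
\begin{equation}\label{eq:sace}
\frac12\|y-Xx\|_2^2+\frac12\|x\|_2^2+\lambda\|x\|_1-d\,(\hat\beta^{\rm init})^\top x,\qquad 0\le d\le1 .
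\end{equation}
The last term is the reversed penalty. Their theorems for SACE state that it is sign consistent whenever the Lasso is, and that it has the error rate of the Lasso under a restricted eigenvalue condition. Neither shows that SACE can succeed where the Lasso fails. We ask how far these results can be improved if $d$ is released from $[0,1]$, the ridge weight is tuned, and each fit serves as the initial estimate for the next.

We answer this for independent Gaussian predictors, each possibly repeated a bounded number of times. We assume that $q\to\infty$, $q=o(p)$, $\sigma^2=o(q)$, and that the nonzero effects are of order one. The number of fits is arbitrary but fixed, and the tuning parameters satisfy the bounds \eqref{eq:adm} below. The \emph{saving} is $2q\log(p/q)$ divided by the required sample size, in the limit.
\begin{itemize}
\item \emph{Original range.} If $d$ does not exceed the ridge weight, there is no saving.
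\item \emph{Equal group sizes.} We give the exact saving for every distribution of the effects. Its supremum over distributions is $1+\pi^2/4$. With only an initial fit and one refit, the supremum is $2$.
\item \emph{Unequal group sizes.} With $J$ different sizes, the largest saving is at least $J$ and is asymptotic to $J$. So the reversed penalty and the grouping effect together achieve what neither achieves alone.
\end{itemize}

Several earlier works are close to this question. \citet{zcl} bounded the sample size for $l_1$ minimization with the same linear term, and \citet{mota} treated related penalties. Their prior vector is fixed, whereas ours is computed from the same data. \citet{kxah} proved that a two-step reweighted $l_1$ method strictly improves the $l_1$ threshold for certain distributions at linear sparsity, and bounded the improvement from below. \citet{tak} found the threshold of Bayesian message passing at sublinear sparsity. The idea that unequal magnitudes help successive detection appears in \citet{frg}. Algorithms for the $l_1-l_2$, $l_1/l_2$ and springback penalties \citep{yin,wang,an} also subtract an inner product with the previous iterate, each with its own rule for the multiplier. Our lower bounds hold for all admissible rules at once. To our knowledge, the optimal threshold, the constant $1+\pi^2/4$ and the role of the group sizes are new.

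Section 2 defines the procedure and states the results. Section 3 works out examples, and Section 4 discusses what is left open. All proofs are in the supplementary material at the end.

\section{Methodology and Main Results}
Throughout, $X$ has independent $N(0,1)$ entries and is independent of $\epsilon$. The column $X_j$ enters the regression $m_j\ge1$ times, and $\beta_j$ is the sum of the coefficients of its copies. Thus $p$ and $q$ count groups. Exact copies are the limiting form of the highly correlated groups in Example 1 of \citet{yy}. The ordinary Gaussian design is the case $m_j\equiv1$. We let $p\to\infty$ under two conditions.
\begin{itemize}
\item[(A1)] $q\to\infty$, $q/p\to0$, $\sigma^2/q\to0$, and $n/\{2q\log(p/q)\}\to\rho\in(0,\infty)$.
\item[(A2)] There are constants $\bar m$ and $0<b_-\le b_+$ with $m_j\le\bar m$ for all $j$ and $b_-\le|\beta_j|\le b_+$ for $j\in S$. The empirical distribution of $(|\beta_j|,m_j)$, $j\in S$, converges weakly to the law of a pair $(B,M)$.
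\end{itemize}
Let $J$ be the number of values that $M$ takes with positive probability.

\subsection{Iterated SACE}
A ridge term makes the criterion strictly convex. Hence the copies of a column receive equal coefficients whenever their initial estimates are equal. We use the equal split also when the ridge weight is zero. In terms of group totals, with $W=\operatorname{diag}(1/m_j)$ and $\hat\beta^0=0$, the successive fits are
\begin{equation}\label{eq:iter}
\hat\beta^k\in\arg\min_x\Big\{\frac12\|y-Xx\|_2^2+\frac{\mu_k}2x^\top Wx+\lambda_k\|x\|_1-d_k(\hat\beta^{k-1})^\top Wx\Big\}.
\end{equation}
The first fit is a Lasso or a naive Elastic Net. The estimator \eqref{eq:sace} with a Lasso initial estimate is the second fit, with $\mu_1=0$ and $d_2\le\mu_2=1$.

A run of \eqref{eq:iter} is \emph{$(T,K)$-admissible} if it has at most $T$ fits and
\begin{equation}\label{eq:adm}
0<\lambda_k\le Kn,\qquad 0\le\mu_k\le K\lambda_k,\qquad 0\le d_k\le K\lambda_k .
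\end{equation}
The last two bounds say that, at coefficients of order one, no penalty exceeds the $l_1$ penalty by an unbounded factor. The parameters may depend in any way on the data, and even on $\beta$. Any minimizer may be chosen. We write $\hat\beta$ for the last fit and $\hat S$ for its support.

A \emph{schedule} is a finite list of constants $\ell_k>0$ and $D_k\ge0$. It defines the run with $\mu_k=1$, $\lambda_k=n\ell_k$ and $d_k=nD_k$, which is admissible for suitable $T$ and $K$. A schedule may depend on $\rho$, $b_-$ and the law of $(B,M)$, but not on $p$ or the data. We use the following terms.
\begin{itemize}
\item A class of runs \emph{fails} if there is $c>0$ such that, for all fixed $T$ and $K$, with probability tending to one every $(T,K)$-admissible run in the class has $\|\hat\beta-\beta\|_2^2\ge cq$ and $|\hat S\triangle S|\ge cq$.
\item SACE \emph{succeeds} if for every $\gamma>0$ some schedule has $P(\|\hat\beta-\beta\|_2^2\le\gamma q)\to1$ and, in case $\log q=o(\log p)$, also $P(\sign\hat\beta=\sign\beta)\to1$.
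\end{itemize}

The first result shows that a saving requires $d$ to exceed the ridge weight, and that a large saving requires many fits.

\begin{prop}\label{prop}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] If $\rho>1$, SACE succeeds with a single fit. If $\rho<1$, the class of runs with $d_k\le\mu_k$ for all $k$ fails.
\item[(b)] If $\rho<1/T$, the class of runs with at most $T$ fits fails.
\end{itemize}
\end{prop}

Part (a) covers the Lasso, the Elastic Net, and \eqref{eq:sace} with a Lasso initial estimate. For general runs the relevant quantity is the following. For a bounded positive random variable $B$ and $t>0$, put
\begin{equation}\label{eq:psi}
\psi_B(t)=\min_{c\in\mathbb R}E\{\min(B/t,1)-c(B-t)_+\}^2
=E\min(B/t,1)^2-\frac{\{E(B-t)_+\}^2}{E(B-t)_+^2},
\end{equation}
with $0/0=0$. Let $\psi_m$ be this function for the law of $B$ given $M=m$, and define
\[\Psi(t)=\sum_mP(M=m)\,\psi_m(t),\qquad \rho^*=\sup_{t>0}\Psi(t).\]

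\begin{thm}\label{thm:lower}
Assume (A1) and (A2), and let $\Psi(t_0)>\rho$. For all fixed $T$, $K$ and $\gamma>0$, with probability tending to one every $(T,K)$-admissible run satisfies
\[\|\hat\beta-\beta\|_2^2\ge\rho\,t_0^2\,q\qquad\text{and}\qquad|\hat S\triangle S|\ge\{P(B\le t_0)-\gamma\}\,q .\]
If $\rho<\rho^*$, the class of all runs fails.
\end{thm}

The idea of the proof is as follows. Each fit acts on the relevant coefficients like soft thresholding at some level $t$, and the irrelevant predictors force $\|\hat\beta-\beta\|_2^2\le\rho t^2q$. To lower the level, one must first lower the bias. But the reversed penalty is linear in the previous estimate, so every estimate remains a convex function of the true magnitude. Among nonnegative convex functions that vanish on $[0,t]$, the least mean squared bias is $t^2\Psi(t)$. Hence the level cannot pass a point where $\Psi>\rho$.

\subsection{Groups of Equal Size}
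When $J=1$, the lower bound is attained.

\begin{thm}\label{thm:upper}
Assume (A1), (A2) and $J=1$. If $t_0>0$ and $\sup_{t\ge t_0}\Psi(t)<\rho$, some schedule has $P(\|\hat\beta-\beta\|_2^2\le\rho\,t_0^2\,q)\to1$. If $\rho>\rho^*$, SACE succeeds.
\end{thm}

Thus $2\rho^*q\log(p/q)$ is the sharp sample size. It is reached with the ridge weight $1$ of \eqref{eq:sace}, so tuning that weight gains nothing. Below the threshold, put $t_\rho=\sup\{t:\Psi(t)>\rho\}$. The two theorems show that the infimum of the attainable limits of $\|\hat\beta-\beta\|_2^2/q$ is $\rho t_\rho^2$ at every continuity point of the monotone function $\rho\mapsto t_\rho$.

The next result optimizes over the signal.

\begin{thm}\label{thm:pi}
For $J=1$, the infimum of $\rho^*$ over all laws of $B$ with compact support in $(0,\infty)$ is
\[\kappa=\frac1{1+\pi^2/4}=0.2884\ldots\]
\end{thm}

\subsection{Groups of Unequal Size}
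The ridge term spreads the effect of a group over its members. The reversed penalty therefore acts on a group of size $m$ with slope $d/m$, and one value of $d$ can remove the bias of very different total effects.

\begin{thm}\label{thm:groups}
(a) For every law of $(B,M)$ as in (A2),
\[\rho^*\ge J^{-1}\max\{\kappa,\ 1-4J^{-1/3}\}.\]
(b) Let $J\ge1$ and $\rho>1/J$. There are signals and group sizes satisfying (A2), with $J$ values of $M$ and all individual nonzero coefficients equal to $1$, for which SACE succeeds under (A1) with $d_k=\lambda_k$. If $\log q=o(\log p)$, then $J$ fits suffice for sign consistency.
\end{thm}

With Theorem~\ref{thm:lower}, this places the largest saving between $J$ and $J+O(J^{2/3})$. Part (b) also shows that the constant $1/T$ in Proposition~\ref{prop}(b) is optimal for every $T$.

\section{Examples}
In the following examples $J=1$.

\textbf{Example 1.} The simulations of \citet{yy} use two laws for the coefficients. The first is constant. If $B\equiv b$, then $\Psi(b)=1$, so $\rho^*=1$ and no admissible tuning lowers the threshold. The second is uniform on $[1/2,1]$. If $B$ has this law, then
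\[\Psi(t)=\frac{2t}3-\frac1{12t^2}+\frac{1-t}2,\qquad \tfrac12\le t\le1 .\]
The function $\Psi$ increases up to $t=1$ and decreases afterwards, so $\rho^*=7/12$.

\textbf{Example 2.} Let $M=1$ and let $B$ be uniform on $\{1,2A\}$, with $A>1$. Take $\ell_1=A$, a small $\ell_2<1$, and $D_2=\ell_2/A$. The first fit finds the large effects. The second removes their bias and finds the small ones. In Lemma~\ref{lem:schedule} below, the two ratios $E\{B-f_k(B,1)\}^2/\ell_k^2$ are $1/2+1/(2A^2)$ and $1/2$. So two fits succeed when $\rho>1/2+1/(2A^2)$. By Proposition~\ref{prop}(b), the supremum of the saving for two fits is exactly $2$.

\textbf{Example 3.} The extremal law in Theorem~\ref{thm:pi} is the law on $(0,1)$ with
\begin{equation}\label{eq:extremal}
P(B>\cos\vartheta)=\kappa\,(1+\vartheta^2-\vartheta\cot\vartheta),\qquad0<\vartheta\le\pi/2 .
\end{equation}
It has $\Psi(t)=\kappa$ for all $t\in(0,1]$, so all threshold levels are equally hard to pass. Conditioning on $B>\gamma$ gives laws allowed by (A2) whose saving tends to $1+\pi^2/4$ as $\gamma\to0$.

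\section{Discussions}
Under (A1) and (A2), the reversed penalty can improve on the Lasso, but not with $d$ at most the ridge weight. Our schedules take $d$ of order $n$. For independent predictors and admissible runs the improvement stops at $1+\pi^2/4$, and exactly correlated groups of unequal sizes allow more.

The lower bounds keep $T$ and $K$ fixed as $p$ grows, although the bounds themselves depend on neither. We do not cover runs in which $T$ or $K$ grows quickly. Exact sign recovery is proved only for $\log q=o(\log p)$, while the statements on estimation error and on failure hold for all $q=o(p)$. We have not treated moderate correlations, linear sparsity, or the nonconvex GSACE of \citet{yy}.

\appendix
\section{Supplementary Material: Proofs}
Let $L=\sqrt{2\log(p/q)}$ and $\rho_p=n/(qL^2)$, so that $\rho_p\to\rho$ and $q=o(n)$. Let $\eta_t(u)=\sign(u)(|u|-t)_+$, applied to each coordinate. For vectors we use the normalized quantities
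\[\langle u,v\rangle=u^\top v/q,\qquad|u|_2=\|u\|_2/\sqrt q,\qquad|u|_1=\|u\|_1/q .\]
For a function $f(b,m)$, let $f[\beta]$ be the vector with entries $\sign(\beta_j)f(|\beta_j|,m_j)$ on $S$ and zero elsewhere. Constants $C$ do not depend on $p$.

\subsection{The design}
We use the inequality of \citet{gordon} in the form given by \citet{toh}. Let the matrix $\Gamma$ and the vectors $\xi,\xi'$ have independent standard normal entries. Let $w$ and $u$ range over unit spheres, and let $\chi(w,u)$ be continuous. Then for every real $c$,
\begin{equation}\label{eq:gordon}
P\Big(\min_w\max_u\{u^\top\Gamma w+\chi\}<c\Big)\le2P\Big(\min_w\max_u\{\xi^\top u+\xi'^\top w+\chi\}\le c\Big).
\end{equation}
Property (G2) below is of the type proved by \citet{rwy}, and (G3) is related to the quotient property of \citet{woj}. We need both with sharp constants.

\begin{lem}\label{lem:design}
There is a sequence $\zeta=\zeta_p\to0$ such that the following hold on an event $\Omega_p$ with $P(\Omega_p)\to1$.
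\begin{itemize}
\item[(G1)] $\|X_S^\top X_S/n-I\|_{\rm op}\le\zeta$ and $\|\epsilon\|_2\le\zeta\sqrt{nq}$.
\item[(G2)] $\|Xh\|_2\ge(1-\zeta)\sqrt n\,\|h\|_2-L\|h_{S^c}\|_1$ for all $h\in\mathbb R^p$.
\item[(G3)] $\|\eta_1(X_{S^c}^\top u)\|_2\ge\sqrt n\,\|u\|_2/\zeta$ for all $u\in\mathbb R^n$ with $(1-\zeta)L\|u\|_2\ge1$.
\end{itemize}
\end{lem}

\begin{proof}
It suffices to treat a fixed $\zeta\in(0,1)$ and then let $\zeta$ decrease slowly. Property (G1) follows from $q=o(n)$, the standard bounds on Gaussian singular values, and $\sigma^2=o(q)$.

For (G2), apply \eqref{eq:gordon} with $\Gamma=X$ and $\chi=L\|w_{S^c}\|_1$. The min-max on the right is at least
\[\|\xi\|_2-\big(\|\xi'_S\|_2^2+\|\eta_L(\xi'_{S^c})\|_2^2\big)^{1/2}.\]
The expression in parentheses has mean at most $q+pe^{-L^2/2}=2q=o(n)$, and $\|\xi\|_2/\sqrt n\to1$ in probability.

For (G3), put $L'=(1-\zeta)L$ and apply \eqref{eq:gordon} with $\Gamma=X_{S^c}^\top$ and $\chi=-L'\|u\|_1$. The inner maximum on the left is at most $\|\eta_{L'}(X_{S^c}^\top w)\|_2$. The min-max on the right equals $\|\eta_{L'}(\xi)\|_2-\|\xi'\|_2$ whenever $\eta_{L'}(\xi)\ne0$. The number of $j$ with $|\xi_j|\ge L'+1$ is binomial with mean $q(p/q)^{1-(1-\zeta)^2+o(1)}$, and this mean divided by $n$ tends to infinity. So with probability tending to one, $\|\eta_{L'}(X_{S^c}^\top w)\|_2\ge\sqrt n/\zeta$ for all unit vectors $w$. Rescale, and note that lowering the threshold from $L'\|u\|_2$ to $1$ can only increase the norm.
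\end{proof}

If a claim about all admissible runs is false on $\Omega_p$ for infinitely many $p$, we can select for each such $p$ a realization in $\Omega_p$ and a run that violates it. It is therefore enough to study deterministic sequences of realizations in $\Omega_p$ and admissible runs. We may pass to subsequences freely, and may assume that the number of fits is constant.

\subsection{One fit}
Fix $k$ and drop it from the notation. Write $x=\hat\beta^k$, $x^0=\hat\beta^{k-1}$, and
\begin{gather*}
\ell=\lambda/n,\qquad\nu=\mu/\lambda,\qquad z=(d/\lambda)Wx^0,\qquad h=\beta-x,\qquad v=x_{S^c},\\
r=y-Xx,\qquad\theta=X^\top r/\lambda,\qquad R=|h|_2,\qquad t=\max(\ell,R/\sqrt\rho).
\end{gather*}
The optimality condition is
\begin{equation}\label{eq:kkt}
\theta=s+\nu Wx-z,\qquad s\in\partial\|x\|_1 .
\end{equation}

\begin{lem}\label{lem:fit}
Along a subsequence, one of the following holds.
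\begin{itemize}
\item[(I)] $|z|_2$, $|x^0|_2$ and $|x|_2$ tend to infinity, $\mu>0$, and $|x-(d/\mu)x^0|_2=o(|x|_2)$.
\item[(II)] $|z|_2$ is bounded and $t\to0$.
\item[(III)] $|z|_2$ is bounded, $t$ is bounded away from zero, $|v|_2=o(t)$, and the vector $e=\theta_S-h_S/t$ has $|e|_2\to0$.
\end{itemize}
In cases (II) and (III), $|\theta_S|_2^2\le\rho+o(1)$. In all cases $|v|_2=o(1+|x|_2)$, and $|x|_2\to\infty$ implies $\|v\|_0/q\to\infty$.
\end{lem}

\begin{proof}
By induction on $k$ we may assume $|x^0_{S^c}|_2=o(1+|x^0|_2)$. Since $d/\lambda\le K$ and $I/\bar m\preceq W\preceq I$, this gives $|z_{S^c}|_2=o(1+|z|_2)$.

\emph{Basic inequalities.} Put $a=\sqrt{n/q}\,\|r\|_2/\lambda$, so that $\|r\|_2=a\ell\sqrt{nq}$. From (G1) and $Xh=r-\epsilon$,
\[|\theta_S|_2\le(1+\zeta)a,\qquad\langle\theta,h\rangle\ge a^2\ell-a\zeta .\]
Since $h_{S^c}=-v$, condition \eqref{eq:kkt} on $S^c$ gives
\begin{equation}\label{eq:one}
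\langle\theta_S,h_S\rangle\ge a^2\ell-a\zeta+|v|_1+\nu|v|_2^2/\bar m-|z_{S^c}|_2|v|_2 .
\end{equation}
Property (G2) gives
\begin{equation}\label{eq:two}
|v|_1\ge\sqrt{\rho_p}\,\{(1-\zeta)R-a\ell-\zeta\}_+ .
\end{equation}
Next, $\langle\theta,x\rangle=\langle\theta_S,\beta_S\rangle-\langle\theta,h\rangle\le Ca$. By \eqref{eq:kkt}, $\nu|x|_2^2/\bar m\le Ca+|z|_2|x|_2$. Multiplying by $\nu\le K$, we obtain $\nu|x|_2\le C(1+a+|z|_2)$. Now apply (G3) to $u=r/\lambda$, for which $L\|u\|_2=a/\sqrt{\rho_p}$. Either $(1-\zeta)a<\sqrt{\rho_p}$, or
\[a\le\zeta|\eta_1(\theta_{S^c})|_2\le\zeta(\nu|x|_2+|z|_2)\le C\zeta(1+a+|z|_2).\]
In both cases,
\begin{equation}\label{eq:three}
a\le\sqrt\rho+o(1+|z|_2),\qquad\nu|x|_2=O(1+|z|_2).
\end{equation}

\emph{Suppose that $|z|_2\to\infty$.} Then $|x^0|_2\to\infty$ and $a=o(|z|_2)$. By \eqref{eq:kkt}, $|(\nu Wx-z)_S|_2\le2a+1=o(|z|_2)$. Multiplying \eqref{eq:one} by $\nu$ and using $\nu R=O(|z|_2)$ gives $(\nu|v|_2)^2=o(|z|_2^2)$. Hence $|\nu Wx-z|_2=o(|z|_2)$. It follows that $\nu>0$ and $K|x|_2\ge\nu|x|_2\ge|z|_2/2$ for large $p$. As $W^{-1}z/\nu=(d/\mu)x^0$, we have (I). We also have $|v|_2=o(|x|_2)$ and $a=o(|x|_2)$.

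\emph{Suppose that $|z|_2$ is bounded.} Then $|z_{S^c}|_2\to0$. By \eqref{eq:three} we may assume $a\to a_0\le\sqrt\rho$, which gives the bound on $\theta_S$. If $t\to0$, we have (II) and $|v|_2\le R\to0$. So let $t$ be bounded away from zero. If $R\to0$, then eventually $t=\ell$, and \eqref{eq:one} gives $a^2\ell\to0$. Thus $|\theta_S|_2\to0$, and (III) holds.

It remains to treat $R$ bounded away from zero. Then $\omega=a\ell/R$ is bounded, and we may assume $\omega\to\omega_0$. Note that $\omega_0>0$ implies $a_0>0$. Divide \eqref{eq:one} by $R$ and use \eqref{eq:two} and $|v|_2\le R$:
\[(1+\zeta)a\ge\langle\theta_S,h_S\rangle/R\ge a\omega+\sqrt\rho\,(1-\omega)_+-o(1).\]
This excludes $\omega_0>1$ and forces $(\sqrt\rho-a_0)(1-\omega_0)=0$. Consequently $a_0>0$ and $\langle\theta_S,h_S\rangle/R\to a_0$. Moreover $R/t=\min(a/\omega,\sqrt\rho)\to a_0$. Expanding the square,
\[|\theta_S-a_0h_S/R|_2^2+a_0^2|v|_2^2/R^2\le(1+\zeta)^2a^2-2a_0\langle\theta_S,h_S\rangle/R+a_0^2\to0 .\]
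This proves (III). Since $t=O(1+|x|_2)$, case (III) always gives $|v|_2=o(1+|x|_2)$.

\emph{The last claim.} If $|x|_2\to\infty$, we have shown that $a\ell=o(R)$ and $|v|_2=o(R)$. Then \eqref{eq:two} gives $|v|_1\ge(\sqrt\rho-o(1))R$, and $\|v\|_0/q\ge|v|_1^2/|v|_2^2\to\infty$.
\end{proof}

We record what this means coordinate by coordinate. Suppose that $|z-g[\beta]|_2\to0$ for functions $g\ge0$, which may depend on $p$.

In case (II), $R\to0$, so $s_j=\sign(\beta_j)$ for all but $o(q)$ indices $j\in S$. By \eqref{eq:kkt},
\begin{equation}\label{eq:caseII}
|\phi[\beta]|_2^2\le\rho+o(1)\qquad\text{for}\quad\phi=1+\nu b/m-g .
\end{equation}
In case (III), solving \eqref{eq:kkt} for $x_j$ gives
\begin{equation}\label{eq:coord}
x_j=\frac{\eta_t\{\beta_j+t(z_j+e_j)\}}{1+\nu t/m_j},\qquad j\in S .
\end{equation}
Define
\begin{equation}\label{eq:f}
f(b,m)=\frac{\{b-t+t\,g(b,m)\}_+}{1+\nu t/m},\qquad\phi=\frac{b-f}t .
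\end{equation}
Since $\eta_t$ is $1$-Lipschitz,
\begin{equation}\label{eq:caseIII}
|x-f[\beta]|_2=o(t)=o(1+|x|_2),\qquad|\phi[\beta]|_2=R/t+o(1)\le\sqrt\rho+o(1).
\end{equation}

\subsection{Lower bounds}
Let $b_m^*$ be the largest point of the support of $B$ given $M=m$. By \eqref{eq:psi}, $\psi_m$ is continuous on $(0,b_m^*)$ and on $[b_m^*,\infty)$. So $\Psi$ is right-continuous. Call $\tau>0$ \emph{regular} if it is none of the finitely many points $b_m^*$.

\begin{lem}\label{lem:concave}
Let $\tau$ be regular. Let $\phi_p(b,m)$ be concave in $b\in[0,\infty)$, with $\phi_p(0,m)\ge0$ and $\phi_p(\tau,m)\ge1$. Then $\liminf|\phi_p[\beta]|_2^2\ge\Psi(\tau)$.
\end{lem}

\begin{proof}
Fix $p$ and $m$, and write $\phi=\phi_p(\cdot,m)$. Concavity gives $\phi(b)\ge b/\tau$ on $[0,\tau]$. If $\phi$ has no zero beyond $\tau$, it is nondecreasing, and we put $c=0$. Otherwise let $b_0>\tau$ be its zero and put $c=1/(b_0-\tau)$. Then $\phi(b)\ge1-c(b-\tau)\ge0$ on $[\tau,b_0]$, and $\phi(b)\le1-c(b-\tau)\le0$ beyond $b_0$. In either case,
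\[|\phi(b)|\ge|\min(b/\tau,1)-c(b-\tau)_+|\qquad\text{for all }b\ge0 .\]
So $|\phi_p[\beta]|_2^2$ is at least the value of $\Psi(\tau)$ for the empirical distribution. For each $m$ with $P(M=m)>0$, the empirical version of $\psi_m(\tau)$ converges to $\psi_m(\tau)$. Indeed, if $\tau<b_m^*$, the denominator in \eqref{eq:psi} has a positive limit. If $\tau>b_m^*$, the Cauchy--Schwarz inequality bounds the fraction by the empirical conditional probability of $B>\tau$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a regular $\tau>t_0$ with $\Psi(\tau)>\rho$. Let $\mathcal F$ be the cone of functions $f(b,m)\ge0$ that are convex in $b\in[0,\infty)$ and vanish for $b\le\tau$. We show by induction that there are $f_k\in\mathcal F$, depending on $p$, with
\begin{equation}\label{eq:inv}
|\hat\beta^k-f_k[\beta]|_2=o(1+|\hat\beta^k|_2).
\end{equation}
Take $f_0=0$. In case (I), take $f_k=(d/\mu)f_{k-1}$. In the other cases $(d/\lambda)(1+|x^0|_2)$ is bounded, so $g=(d/\lambda)f_{k-1}/m\in\mathcal F$ satisfies $|z-g[\beta]|_2\to0$.

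Case (II) is impossible, because the function $\phi$ in \eqref{eq:caseII} satisfies the conditions of Lemma~\ref{lem:concave}. In case (III), the function $f$ in \eqref{eq:f} is convex with $f(0,m)=0$. If $t\le\tau$, then $f(\tau,m)\le\tau-t$, so $\phi(\tau,m)\ge1$. By Lemma~\ref{lem:concave} and \eqref{eq:caseIII}, this can happen for only finitely many $p$. Hence $t>\tau$ eventually, and $f_k=f$ belongs to $\mathcal F$. This proves \eqref{eq:inv}.

Now consider the last fit. If $|x|_2\to\infty$, both conclusions follow from Lemma~\ref{lem:fit}. Otherwise we may assume that $|x|_2$ is bounded. Then we are in case (III), and $|x-f[\beta]|_2\to0$. Lemma~\ref{lem:concave}, applied to $(b-f)/\tau$, gives
\[\liminf R^2\ge\tau^2\Psi(\tau)>\rho t_0^2 .\]
Fix $\tau'\in(t_0,\tau)$. If $j\in S$, $|\beta_j|<\tau'$ and $x_j\ne0$, then \eqref{eq:coord} gives $|z_j+e_j|\ge1-\tau'/\tau$. Since $g[\beta]_j=0$ at these indices, there are only $o(q)$ of them. So at least $\{P(B<\tau')-o(1)\}q$ relevant groups are missed, which gives the second inequality.

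Finally, let $\rho<\rho^*$, and let $b_*$ be the smallest point of the support of $B$. Below the support of a variable $B$, formula \eqref{eq:psi} reads $\psi_B(t)=\operatorname{Var}B/\{\operatorname{Var}B+(EB-t)^2\}$, which is nondecreasing. Any jump of $\psi_m$ is upward. Hence $\Psi$ is nondecreasing on $(0,b_*]$. By right-continuity there is $t_0>b_*$ with $\Psi(t_0)>\rho$. Then $P(B\le t_0)>0$, and the class of all runs fails.
\end{proof}

\begin{proof}[Proof of the failure statements in Proposition~\ref{prop}]
(a) Since $\rho<1$, there is $\tau>b_*$ with $E\min(B/\tau,1)^2>\rho$. We prove \eqref{eq:inv} with $0\le f_k\le(b-\tau)_+$. This bound keeps $|\hat\beta^k|_2$ bounded, so case (I) does not occur at the next fit.

From $d\le\mu$ we get $g\le\nu(b-\tau)_+/m$. In case (II) we would have $\phi\ge1$, contrary to \eqref{eq:caseII}. In case (III), \eqref{eq:f} gives $f\le\{b-\min(t,\tau)\}_+$. If $t\le\tau$, then $\phi\ge\min(b/\tau,1)$, contrary to \eqref{eq:caseIII} for large $p$. So $t>\tau$ and $f\le(b-\tau)_+$, which completes the induction. As in the previous proof, at least $\{P(B<\tau')-o(1)\}q$ relevant groups are missed, for any $\tau'\in(b_*,\tau)$. Each adds at least $b_-^2$ to the squared error.

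(b) We construct sets $N_k\subset S$ with
\[|N_k|\ge\{1-k\rho-o(1)\}q,\qquad|\hat\beta^k_{N_k}|_2=o(1+|\hat\beta^k|_2).\]
Take $N_0=S$. In case (I), take $N_k=N_{k-1}$. In the other cases $|z_{N_{k-1}}|_2\to0$, and we take $N_k=\{j\in N_{k-1}:x_j=0\}$. By \eqref{eq:kkt}, $x_j\ne0$ implies $|\theta_j+z_j|\ge1$. So at most $\{\rho+o(1)\}q$ indices are removed. At the last fit, either $|x|_2\to\infty$ and Lemma~\ref{lem:fit} applies, or at least $\{1-T\rho-o(1)\}q$ relevant groups are missed.
\end{proof}

\subsection{Schedules that attain the bounds}
For a schedule with $T$ fits, define $f_0=0$ and
\[f_k(b,m)=\{b-\ell_k+D_kf_{k-1}(b,m)/m\}_+ .\]
Call the schedule \emph{feasible} if $E\{B-f_k(B,M)\}^2<\rho\ell_k^2$ for $k=1,\dots,T$.

\begin{lem}\label{lem:schedule}
For a feasible schedule, $\|\hat\beta-\beta\|_2^2/q\to E\{B-f_T(B,M)\}^2$ in probability. If also $\ell_T<b_-$ and $\log q=o(\log p)$, then $P(\sign\hat\beta=\sign\beta)\to1$.
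\end{lem}

\begin{proof}
\emph{Estimation error.} We show by induction that $|\hat\beta^k-f_k[\beta]|_2\to0$ on $\Omega_p$. At fit $k$ we are in case (III), with $\nu\to0$ and $g=D_kf_{k-1}/(\ell m)$. Put $\phi_t=\min(b/t,1-g)$. Then $\phi_\ell=(b-f_k)/\ell$, and $|\phi_t|\le|\phi_\ell|$ pointwise because $t\ge\ell$. The function $\phi$ in \eqref{eq:f} is a convex combination of $\phi_t$ and $b/t$, with weight at most $\nu t$ on the latter. Hence $|\phi|\le|\phi_\ell|+\nu b$. By feasibility and \eqref{eq:caseIII}, $\limsup R/t<\sqrt\rho$. So $t=\ell$ for large $p$, and \eqref{eq:caseIII} completes the induction.

\emph{Signs.} We use the witness method of \citet{wain} and a leave-one-out argument of the kind used by \citet{ek}. Let $u^k\in\mathbb R^S$ be the fits computed from $(X_S,y)$, with residuals $r^k$. For $j\in S$, let $u^{k,j}$ be the fits computed from $(X_{S\setminus j},y-X_j\beta_j)$, with residuals $r^{k,j}$. Put $\Delta_j=\max_{k\le T}|\beta_j-u_j^k|$.

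Under (G1), each of these criteria, divided by $n$, is $\frac12$-strongly convex. So a change of its linear term moves the minimizer by at most twice the norm of the change. Comparing with a zero linear term gives $\|u^{k,j}\|_2\le C\sqrt q$ and $\|r^{k,j}\|_2\le C\sqrt{nq}$. Since $\|X_{S\setminus j}^\top X_j/n\|_2\le\zeta$, it also gives
\[\|u^k_{-j}-u^{k,j}\|_2\le2D_k\|u^{k-1}_{-j}-u^{k-1,j}\|_2+2\zeta\Delta_j ,\]
and hence $\|u^k_{-j}-u^{k,j}\|_2\le C\zeta\Delta_j$. Now
\[r^k=X_j(\beta_j-u_j^k)+X_{S\setminus j}(u^{k,j}-u^k_{-j})+r^{k,j}.\]
Therefore $w_j^k=X_j^\top r^k/n-(\beta_j-u_j^k)$ satisfies $|w_j^k|\le C\zeta\Delta_j+|X_j^\top r^{k,j}|/n$. The residual $r^{k,j}$ is independent of $X_j$. With probability tending to one, the last term is thus at most $C\sqrt{q\log q/n}=o(1)$ for all $j$ and $k$. The optimality condition for $u^k_j$ is
\[\{1+1/(nm_j)\}\,u_j^k=\eta_{\ell_k}(\beta_j+D_ku_j^{k-1}/m_j+w_j^k).\]
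By induction, $|u_j^k-f_k[\beta]_j|=o(1+\Delta_j)$ uniformly in $j$ and $k$. This bounds $\Delta_j$ uniformly, and so $\max_{j,k}|u_j^k-f_k[\beta]_j|\to0$ in probability.

By (G1), it follows that $\|r^k\|_2^2/(nq)\to E\{B-f_k(B,M)\}^2<\rho\ell_k^2$. The residual $r^k$ is independent of $X_{S^c}$, and $2q\log p/n\to1/\rho$. With probability tending to one,
\[\|X_{S^c}^\top r^k\|_\infty\le\sqrt{2\log p}\,\|r^k\|_2<n\ell_k\qquad\text{for all }k .\]
By induction, $(u^k,0)$ then satisfies the optimality condition of the strictly convex problem \eqref{eq:iter}, so it equals $\hat\beta^k$. The signs are correct because $f_T(|\beta_j|,m_j)\ge b_--\ell_T>0$ on $S$.
\end{proof}

If $\rho>1$, a single fit with any $\ell_1>0$ is feasible, since $E\min(B,\ell_1)^2\le\ell_1^2$. Taking $\ell_1$ small completes the proof of Proposition~\ref{prop}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:schedule}, it suffices to find a feasible schedule with $\ell_T=t_0$. When $\rho>\rho^*$, we may then take $t_0$ arbitrarily small. As $M$ is constant, we absorb it into $D_k$. Let $b^*$ be the largest point of the support of $B$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $B$.

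If $t_0\ge b^*$, one fit suffices. Otherwise $E(B/b^*)^2=\Psi(b^*)<\rho$, so there is $t_1\in(t_0,b^*)$ with $E\min(B/t_1,1)^2<\rho$. For $t\in[t_0,t_1]$ define
\[c_t=\frac{E\{B(B-t)_+\}}{E(B-t)_+^2}\ge1,\qquad F_t(b)=c_t(b-t)_+,\qquad H_tf=\{b-t+(1-1/c_t)f\}_+ .\]
Then $\|b-F_t\|^2=t^2\Psi(t)$, and $t\mapsto F_t$ is continuous. The map $H_t$ is a step of a schedule with $\ell=t$. It is a strict contraction with fixed point $F_t$. Choose $\gamma>0$ with $t\sqrt{\Psi(t)}+\gamma<t\sqrt\rho$ on $[t_0,t_1]$. If $\|f-F_t\|\le\gamma$, then all iterates of $H_t$ started at $f$ satisfy the feasibility inequality, and they converge to $F_t$.

Begin by iterating $H_{t_1}$ from zero. The iterates are $c(b-t_1)_+$, with $c$ increasing from $1$ to $c_{t_1}$. They are feasible, because $\|b-c(b-t_1)_+\|^2$ is convex in $c$ and is below $\rho t_1^2$ at both ends. Now take a finite grid from $t_1$ down to $t_0$ on which consecutive functions $F_t$ are within $\gamma/2$. At each grid point $t$, apply $H_t$ at least once and until the iterate is within $\gamma/2$ of $F_t$. Then move to the next point. This is the required schedule.
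\end{proof}

\subsection{The extremal problems}
\begin{proof}[Proof of Theorem~\ref{thm:pi}]
Let $G(t)=\{E(B-t)_+^2\}^{1/2}$. This function is Lipschitz, is continuously differentiable on $[0,b^*)$, and vanishes beyond $b^*$. Put $U=G-tG'$. Then $U=E\{B(B-t)_+\}/G\ge0$ below $b^*$, and $U=0$ above it. For $t\ne b^*$,
\begin{equation}\label{eq:U}
t^2\Psi(t)=\min_cE\{B-c(B-t)_+\}^2=G(0)^2-U(t)^2 .
\end{equation}
Hence $U(t)\ge\{G(0)^2-\rho^*t^2\}_+^{1/2}$.

The function $\{G(0)-G(t)\}/t$ tends to $\alpha=EB/\sqrt{EB^2}$ at zero and to $0$ at infinity. Its derivative is $-\{G(0)-U(t)\}/t^2$. Substituting $s=t\sqrt{\rho^*}/G(0)$ and integrating by parts,
\[\alpha=\int_0^\infty\frac{G(0)-U(t)}{t^2}\,dt
\le\sqrt{\rho^*}\int_0^\infty\frac{1-\sqrt{(1-s^2)_+}}{s^2}\,ds
=\sqrt{\rho^*}\int_0^1\frac{ds}{\sqrt{1-s^2}}=\frac\pi2\sqrt{\rho^*}.\]
On the other hand, \eqref{eq:psi} gives $1-\alpha^2=\Psi(0+)\le\rho^*$. Together these yield $1\le(1+\pi^2/4)\rho^*$.

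For sharpness, note that the right side of \eqref{eq:extremal} increases continuously from $0$ to $1$, so it defines a law on $(0,1)$. On $[0,1]$ put
\[G_0(t)=\sqrt\kappa\,\big(\sqrt{1-t^2}-t\arccos t\big).\]
Then $G_0'=-\sqrt\kappa\arccos t$ and $G_0''=\sqrt\kappa/\sqrt{1-t^2}$. With $t=\cos\vartheta$,
\[\tfrac12(G_0^2)''=\kappa(\vartheta^2+1-\vartheta\cot\vartheta)=P(B>t)=\tfrac12(G^2)''.\]
Both $G_0^2$ and $G^2$ vanish at $1$ together with their first derivatives, so $G=G_0$. Thus $U=\sqrt{\kappa(1-t^2)}$ on $(0,1)$, and \eqref{eq:U} gives $\Psi(t)=\kappa\min(1,t^{-2})$. By the first formula in \eqref{eq:psi}, the law conditioned on $B>\gamma$ has $\rho^*\le\kappa/P(B>\gamma)$. Let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
(a) For every $m$ we have $\rho^*\ge P(M=m)\sup_t\psi_m(t)$. Summing over $m$ and using Theorem~\ref{thm:pi} gives $J\rho^*\ge\kappa$.

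For the other bound, we first show that every bounded positive $B$ satisfies
\begin{equation}\label{eq:flat}
\sup_t\psi_B(t)\ge1-4\delta^{1/3},\qquad\delta=\psi_B(0+).
\end{equation}
If $\delta=0$, then $B$ is constant and the supremum is $1$. Otherwise rescale $B$ so that $EB=EB^2$, which changes neither side. Then $EB^2=1-\delta$ and $E(B-1)^2=\delta$. Take $t=1+\gamma$ with $\gamma=\delta^{1/3}$. For $b>t$ we have $b/t\le(b-1)/\gamma$. Therefore
\[\psi_B(t)\ge\frac{E(B^2;B\le t)}{t^2}\ge\frac{1-\delta}{(1+\gamma)^2}-\frac\delta{\gamma^2}\ge1-\delta-3\gamma\ge1-4\gamma ,\]
which is \eqref{eq:flat}. Apply it to each conditional law and sum over $m$. By Jensen's inequality,
\[J\rho^*\ge1-4\Psi(0+)^{1/3}\ge1-4(\rho^*)^{1/3}.\]
If $\rho^*\le1/J$, this gives $J\rho^*\ge1-4J^{-1/3}$. If $\rho^*>1/J$, that inequality is trivial.

(b) Choose an integer $A\ge2$ with $1/J+A^{-2}<\rho$. Divide $S$ into $J$ asymptotically equal parts, with group sizes $A^2,A^4,\dots,A^{2J}$. Give every copy the coefficient $1$, so that $\beta_j=m_j$ on $S$ and $b_-=A^2$. Take
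\[D_k=\ell_k=A^{2(J-k)+1},\qquad k=1,\dots,J .\]
The relative bias $Q_k(m)=1-f_k(m,m)/m$ satisfies $Q_0=1$ and
\[Q_k(m)=\min\{1,\ \ell_kQ_{k-1}(m)/m\},\qquad\frac{m-f_k(m,m)}{\ell_k}=\min\{m/\ell_k,\ Q_{k-1}(m)\}.\]
By induction, $Q_k\le1/A$ on the $k$ largest sizes and $Q_k=1$ on the others. So the second quantity equals $1$ at the $k$th largest size and is at most $1/A$ at every other size. Its mean square is at most $1/J+A^{-2}<\rho$, and the schedule is feasible.

Since $\ell_J=A<b_-$, Lemma~\ref{lem:schedule} gives sign consistency after $J$ fits when $\log q=o(\log p)$. Each repetition of the last step is feasible and divides the relative bias by at least $A$. Hence the limiting error can be made arbitrarily small, and SACE succeeds.
\end{proof}

\end{document}
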